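\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ze}{\mathbb{Z}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}


\title[Large deviations of the density seen by the particle]{Large deviations for the density of the Environment Seen by the Particle for Directed Polymers in weak disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study directed polymers in dimension $d\geq 3$, in an i.i.d. environment with all exponential moments, in the whole weak disorder phase, critical point included. We find the large deviations, on polynomial scales, of the density $q_N$ of the environment seen from the endpoint. Let $p^*$ be the upper tail exponent of the limiting partition function and let $\kappa=\frac d2(p^*-1)-1$. The event $q_N\geq N^a$ has probability $N^{-p^*a+o(1)}$ for $0<a<d/2$, and superpolynomially small probability for $a>d/2$. The event $q_N\leq N^{-a}$ has probability $N^{-\kappa-p^*a+o(1)}$ for every $a>0$. Thus the lower tail of the density is governed by the upper tail of the partition function. When $\kappa>0$, both $q_N$ and $1/q_N$ are bounded in $L^p$ for $p<p^*$ and unbounded for $p>p^*$.

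The main tool is a lower tail estimate for point-to-point partition functions. It is proved by renormalization and remains valid at the critical point.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq 3$ and let $\eta=\{\eta(t,x):t\in\ze,\,x\in\ze^d\}$ be i.i.d. under $Q$. We assume that $\eta(0,0)$ is not constant and that $\lambda(b)=\log Q[e^{b\eta(0,0)}]$ is finite for all $b\in\re$. Fix $\beta>0$ and put $\zeta(t,x)=e^{\beta\eta(t,x)-\lambda(\beta)}$. Let $P^x$ be the law of the simple random walk $\omega$ started at $x$, and let $P_n(x)=P^0(\omega_n=x)$. For $s\leq t$, the point-to-point and point-to-plane partition functions are
\[
W(s,x;t,y)=P^x\Big[\prod_{i=1}^{t-s}\zeta(s+i,\omega_i)\,{\bf 1}_{\omega_{t-s}=y}\Big],\qquad
W_{s,t}(x)=\sum_y W(s,x;t,y).
\]
The polymer measure $\mu^x_{s,t}$ has density $W_{s,t}(x)^{-1}\prod_{i=1}^{t-s}\zeta(s+i,\omega_i)$ with respect to $P^x$. We abbreviate
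\[
W_n=W_{0,n}(0),\qquad \xi_n(x)=\frac{W(0,0;n,x)}{P_n(x)},
\]
and whenever $\xi_n(x)$ appears it is understood that $P_n(x)>0$.

The martingale $W_n$ has a limit $W_\infty$, and weak disorder means that $W_\infty>0$ almost surely. There is $\beta_c\in(0,\infty]$ such that this happens exactly when $\beta\leq\beta_c$ \cite{CY,JL2}. \emph{We assume weak disorder throughout.} The limits
\[
U(s,x)=\lim_{t\to\infty}W_{s,t}(x),\qquad V(t,y)=\lim_{s\to-\infty}\sum_x W(s,x;t,y)
\]
then exist and are positive. Define
\[
p^*=\sup\Big\{p\geq 1:\ \sup_n Q[W_n^p]<\infty\Big\},\qquad \kappa=\frac d2\,(p^*-1)-1 .
\]
We will rely on the following results of Junk and Lacoin.

\begin{theorem}\label{known}
\emph{(i) \cite[Theorem 2.1, Corollary 2.8]{JL1}} We have $1+2/d\leq p^*<\infty$ and, as $u\to\infty$,
\[
Q(W_\infty>u)\asymp Q\Big(\sup_{n,y}W(0,0;n,y)>u\Big)\asymp u^{-p^*}.
\]
\emph{(ii) \cite[Corollary 3]{JL3}} For $1\leq p<p^*$ there is $C$ such that, for all $n\geq1$ and all $x$,
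\[
Q[W(0,0;n,x)^p]\leq Cn^{-dp/2}e^{-|x|^2/(Cn)}.
\]
\emph{(iii) \cite[Theorem 1]{JL3}} For all $R,\delta>0$,
\[
\lim_{n\to\infty}\ \sup_{|x|\leq R\sqrt n}Q\big(|\xi_n(x)-U(0,0)V(n,x)|>\delta\big)=0 .
\]
\end{theorem}

Part (iii) is a weak form of their local limit theorem, which extends \cite{S,V,J3}. By (i), $\kappa\geq0$. If $\beta_c<\infty$, then $\kappa=0$ at $\beta_c$ \cite[Corollary 2.5]{JL2}. We have $\kappa>0$ in the $L^2$ region, that is, when $W_n$ is bounded in $L^2$. We also have $\kappa>0$ for all $\beta<\beta_c$ if the environment has finite support \cite[Corollary 1.5]{J3} or is gaussian. In the gaussian case this follows from Nelson's hypercontractive inequality, which gives $p^*(\beta)-1\geq(\beta'/\beta)^2(p^*(\beta')-1)$ for $\beta<\beta'$.

\vspace{2ex}

Sample $\eta$ from $Q$, and then $\omega$ from $\mu^0_{0,N+M}$. The environment seen by the particle at time $N$ is $\eta(N+\cdot,\omega_N+\cdot)$. Moreno \cite{M} observed that its law has the density
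\begin{equation}\label{density}
q_{N,M}=\sum_x\mu^x_{-N,M}(\omega_N=0)=W_{0,M}(0)\sum_x\frac{W(-N,x;0,0)}{W_{-N,M}(x)}
\end{equation}
with respect to $Q$. The view from the endpoint corresponds to $q_N=q_{N,0}$. For gaussian or bounded environments in the $L^2$ region, he proved that $q_N$ converges in $L^1$ to $q_\infty=V(0,0)$. His proof uses the inequality
\begin{equation}\label{conc}
Q(W_n\leq e^{-u})\leq Ce^{-u^2/C},\qquad u>0,
\end{equation}
which is due to Carmona and Hu \cite{CH} in the gaussian case and is proved in \cite{M} in the bounded case.

By (\ref{conc}), the limit $q_\infty$ is very unlikely to be small. Is the same true of $q_N$, uniformly in $N$? More generally, how far can the probability of an event for the particle differ, in either direction, from its probability under $Q$? We have not found these questions in the literature. The answer to the first is negative at every temperature in weak disorder, and both tails of the density can be computed.

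\begin{theorem}\label{ldp}
Assume weak disorder. As $N\to\infty$, uniformly in $0\leq M\leq N$,
\begin{align}
Q(q_{N,M}\geq N^{a})&=N^{-p^*a+o(1)} &&\text{if } 0<a<d/2,\label{up}\\
Q(q_{N,M}\geq N^{a})&=O(N^{-K})\ \text{ for every } K &&\text{if } a>d/2,\label{cut}\\
Q(q_{N,M}\leq N^{-a})&=N^{-\kappa-p^*a+o(1)} &&\text{if } a>0.\label{low}
\end{align}
\end{theorem}

In other words, $\log q_{N,M}/\log N$ satisfies a large deviation principle at speed $\log N$, with rate function
\[
I(a)=\begin{cases}\kappa+p^*|a|, & a<0,\\ p^*a, & 0\leq a\leq d/2,\\ +\infty, & a>d/2.\end{cases}
\]
The two branches have opposite slopes, and $I$ has a jump of size $\kappa$ at the origin. At the critical point the jump closes, and $I(a)=(1+2/d)|a|$ is symmetric on $[-d/2,d/2]$.

Both tails are produced by the same object: a \emph{peak}, meaning a short stretch of environment whose partition function is some large $u$. A peak at a given place has probability about $u^{-p^*}$. If it ends at the origin, it multiplies the density by $u$, until it has captured all of the $N^{d/2}$ polymers started within diffusive distance. If it sits elsewhere and $u=N^{d/2+a}$, it diverts these polymers, and the density at the origin drops to $N^{-a}$. There are about $N^{1+d/2}$ places for such a peak, and
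\[
N^{1+d/2}\,N^{-p^*(d/2+a)}=N^{-\kappa-p^*a}.
\]
The second mechanism acts through the denominators in (\ref{density}) and leaves no trace in $q_\infty$. A similar count of peaks gives Junk's fluctuation exponent for spatial averages of partition functions \cite{J2}.

The moments of the density, which determine the R\'enyi divergences between the two laws in both directions, behave as follows.

\begin{theorem}\label{moments}
Assume weak disorder. Uniformly in $0\leq M\leq N$,
\[
\lim_{N\to\infty}\frac{\log Q[q_{N,M}^p]}{\log N}=
\begin{cases}+\infty, & p<-p^*,\\ 0, & -p^*<p\leq p^*,\\ \frac d2\,(p-p^*), & p>p^*.\end{cases}
\]
If moreover $\kappa>0$, then $\sup_{0\leq M\leq N}Q[q_{N,M}^p]<\infty$ for all $|p|<p^*$, the supremum being over both $M$ and $N$.
\end{theorem}

For instance, start one polymer from each site, independently in a common environment, and one more from the origin. Then $Q[q_N^2]$ is the mean number of the former that end where the latter does. This number is bounded if $p^*>2$, and it equals $N^{d/2-1+o(1)}$ at the critical point. We do not decide the case $p=-p^*$, nor whether the moments of order $|p|<p^*$ are bounded when $\kappa=0$.

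It is remarked in \cite{M} that $q_N$ should not be a martingale. Theorem \ref{moments} shows that no change of filtration or of probability space can make it one.

\begin{corollary}\label{nomart}
Let the environment be gaussian or bounded, and let $\beta$ be in the $L^2$ region. If $N_i\uparrow\infty$, there is no martingale $(X_i)$ such that each $X_i$ has the law of $q_{N_i}$.
\end{corollary}

The proofs need a substitute for (\ref{conc}) that applies to pinned paths, at slightly superdiffusive distances, up to the critical point.

\begin{proposition}\label{lowertail}
Assume weak disorder. For all $r,\eps,A>0$ there is $C$ such that
\begin{equation}\label{neg}
Q[\xi_n(x)^{-r}]\leq Cn^{\eps},\qquad n\geq2,\quad |x|\leq A\sqrt{n\log n}.
\end{equation}
If moreover $\kappa>0$, then $Q[\xi_n(x)^{-r}]$ is bounded over $n\geq1$ and $|x|\leq\sqrt n$.
\end{proposition}

For the point-to-plane partition function, negative moments of small order were obtained beyond the $L^2$ region in \cite{J1,BM}. Quantitative point-to-point estimates for $\kappa>0$ appear in \cite{J3}, and our second assertion is close in spirit to these. The main point is (\ref{neg}), which covers $\kappa=0$. The proofs of (\ref{conc}) go through a bound on the mean overlap of two replicas, which we do not have at $\beta_c$. We use instead the fact that a small partition function requires many disjoint corridors to be bad. This idea goes back to Kesten \cite{K} in first passage percolation, and was used for polymers on the exponential scale by Ben-Ari \cite{BA}. Here it is applied recursively on diffusive boxes.

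Section 2 derives Theorems \ref{ldp} and \ref{moments} and the corollary from Proposition \ref{lowertail}. The proposition is proved in Section 3.

\section{Proof of Theorems \ref{ldp} and \ref{moments}}

Constants $c,C$ may depend on the model and on fixed parameters, but not on $N$ or $M$. We write $q=q_{N,M}$, with $0\leq M\leq N$ and $N$ large. A quantity is \emph{negligible} if it is $O(N^{-K})$ for every $K$. We use the random walk estimates \cite[Chapter 2]{LL}
\begin{equation}\label{rw}
\begin{gathered}
P_n(x)\leq Cn^{-d/2}e^{-|x|^2/(Cn)},\\
P_n(x)\asymp n^{-d/2}e^{-d|x|^2/(2n)}\quad\text{if } |x|\leq n^{2/3}\text{ and } P_n(x)>0,
\end{gathered}
\end{equation}
whose constants depend only on $d$. By time reversal, $\sum_xW(s,x;t,y)$ has the law of $\zeta(0,0)W_{t-s-1}$ for $s<t$. In particular it is bounded in $L^p$ for $p<p^*$.

Since $W_n\geq\sum_{|x|\leq\sqrt n}P_n(x)\xi_n(x)$, Jensen's inequality and (\ref{neg}) give, for all $r,\eps>0$,
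\begin{equation}\label{negW}
Q[W_n^{-r}]\leq Cn^\eps .
\end{equation}
When $\kappa>0$, the left side is bounded, by the second part of Proposition \ref{lowertail}.

Given $\eps,A>0$, let $G$ be the event that, for all $|x|\leq N$,
\begin{align}
W(-N,x;t,y)&\geq N^{-\eps}P_{N+t}(y-x)&&\text{if } -\tfrac N2\leq t\leq 0,\ |y-x|\leq 2A\sqrt{N\log N},\label{G1}\\
W_{s,t}(x)&\geq N^{-\eps}&&\text{if } -N\leq s\leq t\leq N.\label{G2}
\end{align}
By (\ref{neg}), (\ref{negW}) and a union bound, $Q(G^c)$ is negligible. We take $A=1$ unless stated otherwise. Finally, put
\[
\Lambda=\{x:|x|\leq\sqrt N,\ P_N(x)>0\},\qquad \overline W=\frac1{|\Lambda|}\sum_{x\in\Lambda}W_{-N,M}(x).
\]
Then $|\Lambda|\asymp N^{d/2}$. By (\ref{density}) and the inequality between arithmetic and harmonic means,
\begin{equation}\label{harm}
q\geq \frac{|\Lambda|\,W_{0,M}(0)}{\overline W}\ \min_{x\in\Lambda}W(-N,x;0,0).
\end{equation}

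We need two lemmas. The first says that peaks can be built in logarithmic time.

\begin{lemma}\label{peak}
For every $\eps>0$ there is $C$ such that, for all large $u$, one can find $1\leq k\leq C\log u$ and $y\in\ze^d$ with
\[
Q(W(0,0;k,y)\geq u)\geq u^{-p^*-\eps}.
\]
\end{lemma}

\begin{proof}
By Theorem \ref{known}(i) we can fix $h>1$ and $T<\infty$ such that, with probability at least $h^{-p^*-\eps/2}$, we have $W(0,0;n,y)\geq h$ for some $n\leq T$ and some $y$. Restart from such a point with minimal $n$, and repeat this $j=\lceil\log u/\log h\rceil$ times. The environment after each of these stopping times is independent of the past. Hence, with probability at least $(hu)^{-p^*-\eps/2}$, we have $W(0,0;k,y)\geq u$ for some $k\leq jT$ and $|y|\leq k$. There are $O((\log u)^{d+1})$ such pairs $(k,y)$, and we take the most likely one.
\end{proof}

The second lemma says that $\overline W$ can only be large because of a peak. The use of stopping times to show that a large partition function forces localization follows \cite{J2,JL1}.

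\begin{lemma}\label{average}
For every $a>0$, $Q(\overline W\geq N^a)\leq N^{-\kappa-p^*a+o(1)}$.
\end{lemma}

\begin{proof}
Fix $0<\eps<a/2$ and $1<p<p^*$, and let $v=N^{a-\eps}$. For $n\geq0$ put
\[
f_n(y)=\frac1{|\Lambda|}\sum_{x\in\Lambda}W(-N,x;n-N,y),\qquad S_n=\sum_yf_n(y).
\]
Then $S_n$ is a martingale with $S_0=1$ and $S_{N+M}=\overline W$. Let $E$ be the event that $\|f_n\|_\infty\leq N^{-\eps}v$ for all $n\leq 2N$.

By time reversal, $Q[f_n(y)^p]\leq CN^{-dp/2}$. The sum of $Q[f_n(y)]$ over $n\leq2N$ and $|y|>N^{1/2+\eps}$ is negligible. Therefore
\[
Q(E^c)\leq CN^{1+d/2+d\eps-p(d/2+a-2\eps)}.
\]
The exponent tends to $-\kappa-p^*a$ as $\eps\downarrow0$ and $p\uparrow p^*$. So it suffices to show that $E\cap\{\max_{n\leq2N}S_n\geq N^a\}$ has negligible probability.

We first exclude large jumps. We have
\[
S_{n+1}-S_n=\sum_y\varphi(y)\big(\zeta(n+1-N,y)-1\big),
\]
where $\varphi$ is obtained from $f_n$ by one step of the walk. If $\|f_n\|_\infty\leq N^{-\eps}v$, then $\sum_y\varphi(y)^2\leq N^{-\eps}(v\vee S_n)^2$. By the Marcinkiewicz--Zygmund inequality, the conditional $L^r$ norm of the increment is then at most $C_rN^{-\eps/2}(v\vee S_n)$, for every $r\geq2$. So, outside an event of negligible probability, $E$ implies
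\begin{equation}\label{nojump}
S_{n+1}\leq 2(v\vee S_n)\qquad\text{for all } n<2N.
\end{equation}

Let $\sigma_i=\inf\{n:S_n\geq4^iv\}$. Let $E_j$ be the event that, for all $0\leq i\leq j$,
\[
\sigma_i\leq2N,\qquad S_{\sigma_i}\leq2\cdot4^iv,\qquad \|f_{\sigma_i}\|_\infty\leq N^{-\eps}v .
\]
If $E$ and (\ref{nojump}) hold and $\max_{n\leq2N}S_n\geq N^a$, then $E_j$ holds with $j=\lfloor\eps\log_4N\rfloor$.

On $E_i$, the probability vector $f_{\sigma_i}/S_{\sigma_i}$ is bounded by $N^{-\eps}$, and $E_{i+1}$ requires $S$ to double after time $\sigma_i$. For any probability vector $f\leq N^{-\eps}$ and any $\ell$, Doob's inequality gives
\begin{align*}
Q\Big(\sup_n\sum_xf(x)W_{0,n}(x)\geq2\Big)&\leq Q\Big|\sum_xf(x)U(0,x)-1\Big|\\
&\leq Q|W_\infty-W_\ell|+C_\ell N^{-\eps/2}.
\end{align*}
In the last step we used that the field $W_{0,\ell}(\cdot)$ has mean one, finite variance and finite range of dependence. The infimum $\delta_N$ of the right side over $\ell$ tends to $0$. Thus $Q(E_j)\leq\delta_N^{\,j}$, which is negligible for our choice of $j$.
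\end{proof}

\vspace{1ex}

\noindent\textsc{Proof of Theorem \ref{ldp}:} In each step $\eps>0$ is small, and is sent to $0$ after $N\to\infty$.

\smallskip
\noindent\emph{Upper bound in (\ref{up}), and (\ref{cut}).} On $G$,
\[
q\leq N^\eps\,W_{0,M}(0)\sum_xW(-N,x;0,0).
\]
The two random factors are independent and bounded in $L^p$ for each $p<p^*$. Hence $Q(q\geq N^a)\leq N^{-p^*a+o(1)}$ for every $a>0$.

Each term of the first sum in (\ref{density}) is at most $1$, so the terms with $|x|\leq N^{1/2+\eps}$ contribute at most $CN^{d/2+d\eps}$. On $G$, the other terms contribute at most
\[
N^\eps\,W_{0,M}(0)\sum_{|x|>N^{1/2+\eps}}W(-N,x;0,0),
\]
whose expectation is negligible. This proves (\ref{cut}).

\smallskip
\noindent\emph{Lower bound in (\ref{up}).} Since $a<d/2$, we can choose $\eps$ small and $p\in(1,p^*)$ so that $(a+3\eps)(p^*+\eps)<pd/2$. Apply Lemma \ref{peak} with $u=N^{a+3\eps}$ and let
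\[
F=\{W(-k,-y;0,0)\geq u\}.
\]
This event belongs to $\mathcal H=\sigma(\eta(t,z):-k<t\leq0,\ |z|_1\leq k)$. On $F\cap G$, (\ref{G1}) and (\ref{rw}) give $W(-N,x;0,0)\geq cN^{-d/2-\eps}u$ for all $x\in\Lambda$. By (\ref{G2}) and (\ref{harm}),
\begin{equation}\label{onF}
q\geq cN^{a+\eps}/\,\overline W\qquad\text{on } F\cap G.
\end{equation}

It remains to check that $F$ does not make $\overline W$ large. A path at a point $z$ with $|z|_1>2k$ at time $-k$ avoids the sites that generate $\mathcal H$. Decomposing at time $-k$, we get
\[
Q[\overline W\,|\,\mathcal H]\leq1+CN^{-d/2}\Sigma,\qquad \Sigma=\sum_{|z|_1\leq2k}Q[W_{-k,0}(z)\,|\,\mathcal H].
\]
We have $\|\Sigma\|_p\leq Ck^d$, and therefore $Q(\Sigma>N^{d/2})\leq N^{-pd/2+o(1)}=o(Q(F))$. On $F\cap\{\Sigma\leq N^{d/2}\}$, Markov's inequality shows that $\overline W\leq N^{\eps/2}$ with conditional probability tending to $1$. By (\ref{onF}),
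\[
Q(q\geq N^a)\geq\tfrac12\,Q(F)\geq\tfrac12\,N^{-(a+3\eps)(p^*+\eps)}.
\]

\smallskip
\noindent\emph{Upper bound in (\ref{low}).} On $G$, (\ref{harm}) gives $q\geq cN^{-2\eps}/\,\overline W$. So $q\leq N^{-a}$ implies $\overline W\geq N^{a-3\eps}$, and Lemma \ref{average} applies.

\smallskip
\noindent\emph{Lower bound in (\ref{low}).} Apply Lemma \ref{peak} with $u=N^{d/2+a+5\eps}$. Let $\mathcal C$ be the set of $(t,z)\in4k\,\ze^{d+1}$ such that
\[
-N^{1-\eps}\leq t\leq-k,\qquad \sqrt N\leq|z|\leq2\sqrt N .
\]
Then $|\mathcal C|=N^{1+d/2-\eps+o(1)}$. The events $\{W(t,z;t+k,z+y)\geq u\}$, $(t,z)\in\mathcal C$, are independent. Their union $F$ satisfies
\begin{equation}\label{QF}
Q(F)\geq\tfrac12\min\big(1,|\mathcal C|\,u^{-p^*-\eps}\big)\geq N^{-\kappa-p^*a-C\eps},
\end{equation}
with $C$ independent of $\eps$. Moreover $F$ depends only on the environment in
\[
H=\{(s,w):-N^{1-\eps}\leq s\leq0,\ |w|\geq\sqrt N/2\}.
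\]

Let $\Lambda_A=\{x:|x|\leq A\sqrt{N\log N},\ P_N(x)>0\}$, with $A$ to be chosen. For $x\in\Lambda_A$ and $(t,z)\in\mathcal C$, the parities match and (\ref{rw}) gives
\[
P_{N+t}(z-x)\geq e^{-C\sqrt{\log N}}P_N(x)\geq N^{-\eps}P_N(x).
\]
On $F\cap G$, we keep only the paths that go through one of the peaks, and obtain for all $x\in\Lambda_A$
\[
W_{-N,M}(x)\geq W(-N,x;t,z)\,u\,W_{t+k,M}(z+y)\geq N^{-3\eps}u\,P_N(x).
\]
Using (\ref{G2}) for the remaining $x$, we get
\begin{equation}\label{split}
q\leq N^{3\eps}u^{-1}Y+N^\eps Y'\qquad\text{on }F\cap G,
\end{equation}
where
\[
Y=W_{0,M}(0)\sum_{x\in\Lambda_A}\frac{W(-N,x;0,0)}{P_N(x)},\qquad Y'=W_{0,M}(0)\sum_{x\notin\Lambda_A}W(-N,x;0,0).
\]
Since $Q[Y']\leq CN^{-A^2/C}$ with $C=C(d)$, we can fix $A$ so large that $Q(N^\eps Y'>N^{-a}/2)=o(Q(F))$.

Write $Y=Y_1+Y_2$, where $Y_1$ collects the paths that avoid $H$. Then $Y_1$ is independent of $F$, and $Q[Y_1]\leq|\Lambda_A|=N^{d/2+o(1)}$. A path that visits $H$ and ends at $(0,0)$ travels a distance $\sqrt N/2$ in time $N^{1-\eps}$. As $1/P_N(x)\leq N^C$ on $\Lambda_A$, it follows that $Q[Y_2]$ is negligible.

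Thus, with probability at least $Q(F)/2$, the event $F\cap G$ occurs, $Y\leq N^{d/2+\eps}$ and $N^\eps Y'\leq N^{-a}/2$. In that case (\ref{split}) gives $q\leq N^{-a-\eps}+N^{-a}/2\leq N^{-a}$. Together with (\ref{QF}), this completes the proof. $\square$

\vspace{2ex}

\noindent\textsc{Proof of Theorem \ref{moments}:} Let $p\geq0$. By (\ref{density}), $q\leq(2N+1)^d$. We cut the range of $q$ at the finitely many levels $N^{i\eps}$, $i\geq1$, and use (\ref{cut}) and the bound $Q(q\geq N^a)\leq N^{-p^*a+o(1)}$. This shows that the upper limit of $\log Q[q^p]/\log N$ is at most $\max_{0\leq a\leq d/2}(p-p^*)a$. The matching lower bound follows from $Q[q^p]\geq N^{pa}Q(q\geq N^a)$ and (\ref{up}).

If $r>p^*$, then (\ref{low}) gives $Q[q^{-r}]\geq N^{(r-p^*)a-\kappa+o(1)}$ for every $a>0$. So $Q[q^{-r}]$ grows faster than any power of $N$.

Let $0<r<p^*$. Jensen's inequality gives $Q[q^{-r}]\geq1$. Since $P_N(x)\geq c/|\Lambda|$ on $\Lambda$, it also gives
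\[
q^{-r}\leq\frac{C}{|\Lambda|}\sum_{x\in\Lambda}\Big(W_{-N,M}(x)\cdot\frac{P_N(x)}{W(-N,x;0,0)}\cdot\frac1{W_{0,M}(0)}\Big)^r.
\]
The first factor is bounded in $L^{r'}$ for some $r'>r$. By (\ref{neg}) and (\ref{negW}), every moment of the other two factors is at most $N^{o(1)}$, and is bounded if $\kappa>0$. H\"older's inequality yields the claims for the exponent $-r$.

Finally, let $\kappa>0$ and $1\leq p<p'<p^*$, and define $r$ by $1/p=1/p'+1/r$. The variables $W_{0,M}(0)$ and $W(-N,x;0,0)$ are independent. By (\ref{density}) and Theorem \ref{known}(ii),
\[
\|q\|_p\leq\|W_M\|_{p'}\,\|W_{N+M}^{-1}\|_r\sum_x\|W(-N,x;0,0)\|_{p'}\leq C.
\]
For $0\leq p\leq1$ we have $Q[q^p]\leq1$. $\square$

\vspace{2ex}

\noindent\textsc{Proof of Corollary \ref{nomart}:} By \cite[Theorem 2]{M}, such a martingale would be uniformly integrable, and its limit would have the law of $q_\infty$. Jensen's inequality and (\ref{conc}) would then give $Q[q_{N_i}^{-r}]\leq Q[q_\infty^{-r}]<\infty$ for all $i$ and all $r>0$. This contradicts Theorem \ref{moments} when $r>p^*$. $\square$

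\section{Lower tail inequalities}

We now prove Proposition \ref{lowertail}. We first bound from below the transmission between two diffusive cubes, and then chain such cubes from $(0,0)$ to $(n,x)$.

For $x\in2\ze^d$ and $\ell\in\{1,2,4,\dots\}$, let $B(x,\ell)=x+\{0,2,\dots,2\ell-2\}^d$. This \emph{cube} has $\ell^d$ points. For a nonnegative matrix $K$ indexed by a product $B\times B'$ of two cubes, define
\[
m_\theta(K)=\max_{Y,Z}\ \min_{y\in Y,\,z\in Z}K(y,z),
\]
where $Y\subset B$ and $Z\subset B'$ range over subsets of relative size at least $1-\theta$. We call an optimal $Y$ and $Z$ the \emph{entrance} and \emph{exit} sets.

Suppose that $\theta\leq1/4$ and that $K_i$ is indexed by $B_{i-1}\times B_i$. The exit set of $K_i$ and the entrance set of $K_{i+1}$ share at least half of $B_i$. Consequently
\begin{equation}\label{chain}
(K_1\cdots K_J)(y,z)\geq\prod_{i=1}^Jm_\theta(K_i)\prod_{i=1}^{J-1}\frac{|B_i|}2
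\end{equation}
for every $y$ in the entrance set of $K_1$ and every $z$ in the exit set of $K_J$.

A \emph{block} $\bb$ consists of a cube $B=B(x,\ell)$ at an even time $s$ and a cube $B'=B(x',\ell')$ at a later even time $s+T$. Let $m(\bb)$ be the value of $m_{1/4}$ for the matrix $W(s,\cdot\,;s+T,\cdot)$ on $B\times B'$. We use two classes of blocks.
\begin{itemize}
\item An \emph{$R$-block} has $\sqrt T/R\leq\ell,\ell'\leq\sqrt T$ and $|x'-x|\leq R\sqrt T$.
\item A \emph{standard block of scale $\ell$} has $\ell'=\ell$, $6d\ell^2\leq T\leq12d\ell^2$ and $|x'-x|_\infty\leq4\ell$. It is an $R$-block for some $R=R(d)$.
\end{itemize}

Let $D$ be a large integer. For a standard block, let $W^D$ be the same matrix with the paths restricted to stay in $x+[-D\ell,D\ell]^d$, and put
\[
X_\theta(\bb)=-\log\big(\ell^d\,m_\theta(W^D)\big).
\]
This is nonincreasing in $\theta$. Every pair in $B\times B'$ is joined by at least one such path. Keeping a single path for each pair gives the crude bound
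\begin{equation}\label{crude}
Q[e^{rX_\theta(\bb)}]\leq e^{C_r\ell^2},\qquad r>0.
\end{equation}

\begin{lemma}\label{typical}
There are constants $c_0,C_0,C_1>0$ and $u_0\geq1$, independent of $R$ and $D$, with the following properties.

\emph{(i)} Put
\[
\gamma(\bb)=c_0T^{-d/2}\exp\Big\{-\frac d{2T}\big(|x'-x|+C_0\sqrt T\big)^2\Big\}.
\]
For every $R$, $Q(m(\bb)<\gamma(\bb))\to0$ as $T\to\infty$, uniformly over $R$-blocks.

\emph{(ii)} For every large $D$ there is $\ell_0$ such that $Q(X_{1/8}(\bb)>u_0)\leq C_1e^{-D^2/C_1}$ for all standard blocks of scale at least $\ell_0$.
\end{lemma}

\begin{proof}
Cut the block in two at an even time $s+T'$ with $|T'-T/2|\leq1$. At that time place the cube $B''=B(x'',\ell'')$, where $x''$ is a point of $2\ze^d$ closest to $(x+x')/2$ and $\sqrt T/2<\ell''\leq\sqrt T$. By (\ref{rw}), when $T$ is large in terms of $R$, the random walk transition probabilities from $B$ to $B''$ and from $B''$ to $B'$ are all at least
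\[
\rho=c\,T^{-d/2}\exp\Big\{-\frac d{4T}\big(|x'-x|+C_0\sqrt T\big)^2\Big\},
\]
with $c$ and $C_0$ depending only on $d$.

Fix $b>0$ such that $Q(U(0,0)<b)$ and $Q(V(0,0)<b)$ are both less than $1/200$. By the ergodic theorem, with probability tending to $1$, each of the inequalities $U<b$ and $V<b$ holds on at most a fraction $1/200$ of each of the three cubes. By Theorem \ref{known}(iii), the expected fraction of pairs at which the error in the local limit theorem exceeds $b^2/2$ tends to $0$. So, with probability tending to $1$, in each half of the block the partition function is at least $b^2\rho/2$ outside a fraction $1/64$ of the pairs.

Now suppose that two matrices $K$ on $B\times B''$ and $K'$ on $B''\times B'$ are both at least $h$ outside a fraction $1/32$ of their entries. Discard the rows of $K$ and the columns of $K'$ in which more than a quarter of the entries are below $h$. These make up at most $1/8$ of the rows and of the columns. For a remaining row and column, at least half of the points of $B''$ are good for both. Hence
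\[
m_{1/8}(KK')\geq h^2|B''|/2 .
\]
Taking $h=b^2\rho/2$ proves (i).

For a standard block we have $\rho\geq c\ell^{-d}$. Fix a pair of endpoints in one half. By the reflection principle and (\ref{rw}), the paths that leave $x+[-D\ell,D\ell]^d$ have expected weight at most $C\ell^{-d}e^{-D^2/C}$. By Markov's inequality, applied twice, the probability that their weight exceeds $b^2\rho/4$ for more than a fraction $1/64$ of the pairs is at most $Ce^{-D^2/C}$. Taking $h=b^2\rho/4$ for the restricted matrices proves (ii).
\end{proof}

The next lemma is the core of the argument. A block of scale $k\ell$ is $k^2$ blocks of scale $\ell$ long, but its cross-section contains $k^d$ of them. Since $d\geq3$, obstructing it costs much more than crossing it.

\begin{lemma}\label{blocks}
For all $r>0$ and $R\geq1$ there is $T(r,R)$ such that every $R$-block with $T\geq T(r,R)$ satisfies
\[
Q[m(\bb)^{-r}]\leq2\gamma(\bb)^{-r}.
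\]
\end{lemma}

\begin{proof}
\emph{Step 1: one renormalization step.} Let $k\geq2$ be a power of two, let $u\geq1$ and $\theta\leq1/4$, and put $\Delta=(6D+3)^d$. Suppose that $Q(X_\theta>u)\leq\psi$ for all standard blocks of scale $\ell$, and that
\begin{equation}\label{cond}
3^dk^{d+2}\leq\psi^{-1/2},\qquad k^{1/4}\geq2\Delta .
\end{equation}
We claim that every standard block $\bb$ of scale $k\ell$ satisfies
\begin{equation}\label{step}
Q\big(X_{\theta'}(\bb)>2k^2u\big)\leq\psi^{k^{9/4}},\qquad\theta'=\theta+2^dk^{-1/2}.
\end{equation}

Cut the time interval of $\bb$ into $k^2$ pieces of even lengths in $[6d\ell^2,12d\ell^2]$, with endpoints $s_0<\dots<s_{k^2}$. Choose $x=x_0,x_1,\dots,x_{k^2}=x'$ in $2\ze^d$, monotone in each coordinate, with $|x_{i+1}-x_i|_\infty\leq2\ell$. For $v\in\mathcal I=\{0,\dots,k-1\}^d$, let $(i,v)$ denote the cube $B(x_i+2\ell v,\ell)$ at time $s_i$. The cubes $(0,v)$ partition $B$, and the cubes $(k^2,v)$ partition $B'$.

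If $|v-v'|_\infty\leq1$, the cubes $(i,v)$ and $(i+1,v')$ form a standard block of scale $\ell$, which we call a sub-block. There are at most $3^dk^{d+2}$ sub-blocks. For $D\geq12$, the region allowed to the paths of a sub-block lies inside the region allowed for $\bb$. Call a sub-block \emph{bad} if it has $X_\theta>u$.

Two sub-blocks depend on disjoint sets of sites if their indices $i$ differ, or if their indices $v$ are at sup-distance more than $D$. So each one shares sites with at most $\Delta$ sub-blocks, itself included. If more than $k^{5/2}$ sub-blocks are bad, we can therefore select $\lceil k^{5/2}/\Delta\rceil$ bad ones with disjoint sets of sites. By (\ref{cond}), this has probability at most
\[
(3^dk^{d+2}\psi)^{\lceil k^{5/2}/\Delta\rceil}\leq\psi^{k^{9/4}}.
\]

Assume now that at most $k^{5/2}$ sub-blocks are bad, and let $h=k^2/2$. For $v,w\in\mathcal I$, define the \emph{route} from $(0,v)$ to $(h,w)$ to be the sequence of cubes
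\[
\big(i,\lfloor v+(w-v)i/h\rfloor\big),\qquad0\leq i\leq h,
\]
with integer parts taken coordinatewise. Consecutive cubes form sub-blocks. Define the routes from $(h,w)$ to $(2h,v')$ in the same way.

A given cube at a level $i\leq h$ lies on at most $(2k)^d$ routes of the first kind. Indeed, if $i\leq h/2$, each $w$ leaves at most $2^d$ choices for $v$, and if $i>h/2$ the roles of $v$ and $w$ are exchanged. The same bound holds for routes of the second kind. So at most $(2k)^dk^{5/2}$ routes contain a bad sub-block. By averaging, there is $w\in\mathcal I$ such that at most $2^dk^{5/2}$ of the routes that end or start at $(h,w)$ contain one. Call the other routes that end or start at $(h,w)$ \emph{open}.

Let $Y\subset B$ be the union of the entrance sets of the first sub-blocks of the open routes ending at $(h,w)$. Let $Z\subset B'$ be the union of the exit sets of the last sub-blocks of the open routes starting at $(h,w)$. Both sets have relative size at least $1-\theta-2^dk^{5/2-d}\geq1-\theta'$. For $y\in Y$ and $z\in Z$, (\ref{chain}) applied along two open routes gives
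\[
W^D(y,z)\geq(\ell^{-d}e^{-u})^{k^2}(\ell^d/2)^{k^2-1}\geq(k\ell)^{-d}e^{-2k^2u}.
\]
This proves (\ref{step}).

\smallskip
\noindent\emph{Step 2: iteration.} Let $k_0$ be the smallest power of two that is at least $(2\Delta)^4$. Let $k_j=2^jk_0$ and $\psi_0=C_1e^{-D^2/C_1}$. Since $k_0$ is polynomial in $D$, we can fix $D$ so large that (\ref{cond}) holds for $(k_0,\psi_0)$ and $\sum_j2^dk_j^{-1/2}\leq1/8$. Take $u_0$ and $\ell_0$ from Lemma \ref{typical}, and set
\[
\psi_{j+1}=\psi_j^{k_j^{9/4}},\qquad u_{j+1}=2k_j^2u_j,\qquad\ell_{j+1}=k_j\ell_j .
\]
As $\psi_{j+1}\leq\psi_j^2$, condition (\ref{cond}) holds for every pair $(k_j,\psi_j)$. Starting from $\theta=1/8$, Step 1 shows by induction that
\[
Q(X_{1/4}(\bb)>u_j)\leq\psi_j\qquad\text{for all standard blocks of scale }\ell\geq\ell_j .
\]

Let $\Pi_j=k_0\cdots k_{j-1}$, so that $\Pi_j\geq2^{j(j-1)/2}$. We have $\log(1/\psi_j)=\Pi_j^{9/4}\log(1/\psi_0)$, whereas $u_{j+1}+\ell_{j+1}^2\leq C8^j\Pi_j^2$. Hence
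\[
u_{j+1}+\ell_{j+1}^2=o\big(\log(1/\psi_j)\big).
\]
For $\ell_j\leq\ell<\ell_{j+1}$, the Cauchy--Schwarz inequality and (\ref{crude}) give
\[
Q[e^{rX_{1/4}(\bb)}]\leq e^{ru_0}+\sum_{i<j}e^{ru_{i+1}}\psi_i+\psi_j^{1/2}e^{C_{2r}\ell_{j+1}^2},
\]
which is bounded in $j$. Scales below $\ell_0$ are covered by (\ref{crude}). We conclude that, for every $r$, $Q[(\ell^dm(\bb))^{-r}]$ is bounded over all standard blocks.

\smallskip
\noindent\emph{Step 3: general blocks.} Let $\bb$ be an $R$-block. Let $K\geq R$ be a large constant, assume $T\geq K^2$, and let $\ell_*$ be the power of two in $(\sqrt T/(2K),\sqrt T/K]$. Partition $B$ and $B'$ into cubes $B(\cdot,\ell_*)$. Cut the time interval into $J=\lfloor T/(6d\ell_*^2)\rfloor$ pieces of even lengths in $[6d\ell_*^2,12d\ell_*^2]$.

The number $J$ is of order $K^2$, while the small cubes are at distance $O(RK\ell_*)$ from one another. So, for $K=K(R)$ large, each small cube of $B$ can be joined to each small cube of $B'$ by a chain of $J$ standard blocks of scale $\ell_*$, the first and the last of which have zero displacement. Then the entrance set of a chain depends only on its initial cube, and the exit set only on its final cube. By (\ref{chain}),
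\[
\ell_*^d\,m(\bb)\geq\prod_{\bb'}\tfrac12\min\big(1,\ell_*^d\,m(\bb')\big),
\]
where $\bb'$ runs over all the standard blocks used. Their number is bounded in terms of $R$. Step 2 and H\"older's inequality give $Q[m(\bb)^{-2r}]\leq C(r,R)\,T^{dr}$.

Since $\gamma(\bb)\leq c_0T^{-d/2}$, the Cauchy--Schwarz inequality yields
\[
Q[m(\bb)^{-r}]\leq\gamma(\bb)^{-r}\Big(1+C'(r,R)\,Q\big(m(\bb)<\gamma(\bb)\big)^{1/2}\Big).
\]
Lemma \ref{typical}(i) finishes the proof.
\end{proof}

What matters in Lemma \ref{blocks} is that the constants $2$, $c_0$ and $C_0$ do not depend on $R$. We lose a fixed factor per block, and by taking $R$ large we can make the number of blocks a small multiple of $\log n$.

\vspace{2ex}

\noindent\textsc{Proof of (\ref{neg}):} For bounded $n$ it is enough to keep one path, so let $n$ be large. Fix an integer $L\geq3$ and put $\delta=1/\log L$. Below we obtain a value $R=R(L,A,d)$. Let $T_0\geq T(r,R)$ be even, and let $t_0$ be an even integer larger than $3d\sqrt{T_0}$. Let $n'$ be the even number in $\{n-2t_0,n-2t_0-1\}$.

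Let $T_*$ be the largest number of the form $T_0L^j$ that does not exceed $n/(\delta\log n)$. Write $n'=\tau_1+\dots+\tau_J$, where the sequence $(\tau_i)$ consists of
\begin{itemize}
\item the increasing terms $T_0,T_0L,\dots,T_*$;
\item central terms, which are even and lie in $[LT_*,2LT_*]$;
\item the decreasing terms $T_*,\dots,T_0L,T_0$.
\end{itemize}
This is possible because $T_*=o(n)$. There are at most $n/(LT_*)\leq\delta\log n$ central terms. Thus
\[
J\leq4\delta\log n,\qquad\max_i\tau_i\leq\frac{2Ln}{\delta\log n}.
\]

Set $\tau_0=\tau_{J+1}=T_0$. For $0\leq i\leq J$, place a cube $B_i=B(x_i,\ell_i)$ at time $t_0+\tau_1+\dots+\tau_i$. Here $x_i$ is a point of $2\ze^d$ closest to $x(\tau_1+\dots+\tau_i)/n'$, and $\ell_i$ is the largest power of two with $\ell_i^2\leq\min(\tau_i,\tau_{i+1})$. Let $\bb_i$ be the block formed by $B_{i-1}$ and $B_i$. Both $\ell_{i-1}^2$ and $\ell_i^2$ lie in $[\tau_i/(8L),\tau_i]$, and
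\[
|x_i-x_{i-1}|\leq\frac{|x|\tau_i}{n'}+2\sqrt d\leq\big(2A\sqrt{2L/\delta}+2\sqrt d\,\big)\sqrt{\tau_i}.
\]
So every $\bb_i$ is an $R$-block, for some $R$ that depends only on $L$, $A$ and $d$.

By (\ref{chain}),
\[
W(0,0;n,x)\geq w_-\,w_+\prod_{i=1}^Jm(\bb_i)\prod_{i=1}^{J-1}\frac{\ell_i^d}2,
\]
where $w_-=\min_{y\in B_0}W(0,0;t_0,y)$ and $w_+=\min_{z\in B_J}W(t_0+n',z;n,x)$. The random factors use disjoint time intervals, so they are independent. By the choice of $t_0$ and the parity of $(n,x)$, the variables $w_\pm$ are positive, with negative moments bounded uniformly in $n$ and $x$.

In the next two displays, $C$ depends only on $d$ and $C_0$. Fix a central index $i_0$. We have $\ell_i^2\geq\tau_i/8$ for $i<i_0$, and $\ell_{i-1}^2\geq\tau_i/8$ for $i>i_0$. Therefore
\[
\prod_{i=1}^J\tau_i^{-d/2}\prod_{i=1}^{J-1}\ell_i^d\geq C^{-J}n^{-d/2}.
\]
By Minkowski's inequality,
\begin{align*}
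\sum_{i=1}^J\frac{(|x_i-x_{i-1}|+C_0\sqrt{\tau_i})^2}{\tau_i}&\leq\Big(\frac{|x|}{\sqrt{n'}}+C\sqrt J\Big)^2\\
&\leq\frac{|x|^2}n+C(A\sqrt\delta+\delta)\log n+o(1).
\end{align*}
Combining these bounds with Lemma \ref{blocks} and (\ref{rw}), we obtain
\[
Q[\xi_n(x)^{-r}]\leq C''\,n^{C'(A\sqrt\delta+\delta)},
\]
where $C''$ may depend on $L$ but $C'$ does not. Taking $L$ large proves (\ref{neg}). $\square$

\vspace{2ex}

\noindent\textsc{Proof of the second assertion of Proposition \ref{lowertail}:} Since $\kappa>0$ and $d\geq3$, we can fix $p$ with $1+2/d<p<\min(p^*,2)$. Put $\alpha=d(p-1)/2-1>0$. Let $n$ be large, $|x|\leq\sqrt n$ and $\xi=\xi_n(x)$. For $1\leq\ell\leq n^{1/4}$, let $\xi^{(\ell)}$ be the conditional expectation of $\xi$ given the environment at times $t\leq\ell$ and $t>n-\ell$. By (\ref{rw}),
\begin{align*}
\xi^{(\ell)}&=\sum_{y,z}W(0,0;\ell,y)\,\frac{P_{n-2\ell}(z-y)}{P_n(x)}\,W(n-\ell,z;n,x)\\
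&\geq c\,W_\ell\sum_zW(n-\ell,z;n,x).
\end{align*}
The last two factors are independent. The bound (\ref{negW}), which used only (\ref{neg}), gives $Q[(\xi^{(\ell)})^{-r}]\leq C_r\ell$ for every $r$.

Now reveal the remaining sites one at a time. The variable $\xi$ is affine in each $\zeta(t,y)$, and the paths through $(t,y)$ contribute $W(0,0;t,y)W(t,y;n,x)/P_n(x)$ to it. The von Bahr--Esseen inequality for martingales \cite{BE} and Theorem \ref{known}(ii) give
\begin{align*}
Q|\xi-\xi^{(\ell)}|^p&\leq Cn^{dp/2}\sum_{\ell<t\leq n-\ell}\ \sum_yQ[W(0,0;t,y)^p]\,Q[W(t,y;n,x)^p]\\
&\leq C\sum_{t\geq\ell}t^{-d(p-1)/2}\leq C\ell^{-\alpha}.
\end{align*}

Given $K>0$ and $s\in(0,1)$, take $\ell=\lceil s^{-(K+p)/\alpha}\rceil$ and $r=K+(K+p)/\alpha$. If $\ell\leq n^{1/4}$, then
\[
Q(\xi\leq s)\leq Q(\xi^{(\ell)}\leq2s)+Cs^{-p}\ell^{-\alpha}\leq Cs^r\ell+Cs^K\leq Cs^K.
\]
If $\ell>n^{1/4}$, then (\ref{neg}) with $\eps=1/4$ gives $Q(\xi\leq s)\leq Cs^r\ell\leq Cs^K$. Since $K$ is arbitrary, all negative moments of $\xi$ are bounded uniformly in $n$ and $x$. $\square$

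\end{document}
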